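# A short proof of the convergence factor formulas for two Newton methods for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the method of successive linear problems (MSLP) or augmented Newton converges to an eigenpair of an analytic matrix function. Jarlebring gave four theorems on the error quotient $c_k=(\lambda_{k+1}-\lambda_*)/(\lambda_k-\lambda_*)^p$, for nondegenerate semisimple eigenvalues ($p=2$) and for double non-semisimple eigenvalues ($p=1$). We derive all four from one scalar identity, obtained with the product rule.

The original setting takes $p$ to be the order of convergence, which we read as $0<\limsup|c_k|<\infty$. Our proofs need only part of this condition, and examples show that three of the theorems fail if it is dropped altogether. For augmented Newton at a double non-semisimple eigenvalue, we show that $c_k$ tends either to $0$ or to $1/2$.

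*Key words:* nonlinear eigenvalue problems, Newton's method, convergence factors, root polynomials

## 1 Introduction

Let $T(\lambda)\in\mathbb C^{n\times n}$ be analytic in $\lambda$. The *nonlinear eigenvalue problem* asks for an eigenvalue $\lambda_*$ and nonzero right and left eigenvectors $v$ and $w$,

$$T(\lambda_*)v=0,\qquad w^HT(\lambda_*)=0. \tag{1}$$

See [5] for a survey. When an iteration produces $\lambda_k\to\lambda_*$ with order $p$, its speed is described by

$$c_k:=\frac{\lambda_{k+1}-\lambda_*}{(\lambda_k-\lambda_*)^p}, \tag{2}$$

whose limit, if there is one, is the *convergence factor*.

An eigenvalue is *double non-semisimple* if it is a zero of $\det T$ of order two and $\ker T(\lambda_*)$ is one-dimensional. It then has generalized eigenvectors $\dot v$ and $\dot w$ [3, Section 1.4]. With the signs used in [6], they satisfy

$$T(\lambda_*)\dot v=T'(\lambda_*)v,\qquad \dot w^HT(\lambda_*)=w^HT'(\lambda_*). \tag{3}$$

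We use the abbreviations

$$s:=w^HT'(\lambda_*)v,\qquad b:=w^HT''(\lambda_*)v,\qquad a:=\dot w^HT'(\lambda_*)v=\dot w^HT(\lambda_*)\dot v,$$

the last only for double non-semisimple eigenvalues. For these we take $p=1$. For simple and semisimple eigenvalues we take $p=2$.

The main result of Jarlebring [6] describes $c_k$ for two methods and both kinds of eigenvalue (Theorems 1, 3, 6 and 9 there). We give a shorter proof of all four parts. For convergent iterates $(\lambda_k,v_k)\to(\lambda_*,v)$ with $\lambda_k\ne\lambda_*$, we obtain the following.

- The method of successive linear problems (Section 2):
  - At a semisimple eigenvalue with $s\neq0$, we have $c_k\to b/(2s)$.
  - At a double non-semisimple eigenvalue, $ac_k^2-bc_k+b/2\to0$, provided that $a\ne0$ or $c_k$ is bounded. Boundedness is automatic if the smallest correction is chosen in each step.
- Augmented Newton (Section 3):
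  - At a semisimple eigenvalue with $s\ne0$, we give a limit relation that always holds. It reduces to the formula of [6] when $c_k$ is bounded, and to $c_k\to b/(2s)$ for one particular normalization.
  - At a double non-semisimple eigenvalue with $b\neq2a$, either $c_k\to0$ or $c_k\to1/2$.

The provisos on $c_k$ need a comment. In [6], the exponent $p$ is introduced as the order of convergence, that is,

$$0<\limsup_{k\to\infty}|c_k|<\infty. \tag{4}$$

Under (4), our results contain the four theorems of [6] in full. The condition is not repeated in those theorems, but their proofs use bounds of this kind: on $c_k$ for Theorems 3 and 6, and on $1/c_k$ for Theorem 9. If no such condition is imposed, Theorem 3, the first formula of Theorem 6 and Theorem 9 of [6] are false (Section 4).

The proofs in [6] treat the four cases separately. Two of them differentiate an iteration map twice. The other two multiply the iteration by $w^H$ and by $\dot w^H$ and combine several Taylor expansions about different points. Here we multiply only once, by $w^H$ or by $w^H-(\lambda-\lambda_*)\dot w^H$. What remains is the textbook calculation for scalar Newton at a root of multiplicity one or two, with one extra term in the second case.

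The ingredients are known. The multiplier is a left *root polynomial*; see [1, Section 2] for this classical notion and its history. That the two methods differ only in the index of one vector is visible in [6] and is made explicit by Jarlebring, Koskela and Mele [7]. The ratio $1/2$ for Newton's method at singular roots, for suitable starting points, goes back to work such as [2, 4, 8]. Szyld and Xue [10, 11] study convergence rates of Newton-like methods at general semisimple and defective eigenvalues. Their full texts were not available to us, so our comparison of proofs is with [6]. No result of these works is used in the proofs below.

## 2 Convergence factors for MSLP

From now on we translate $\lambda$ so that $\lambda_*=0$. A step of MSLP [9] picks an eigenpair $(\mu_k,v_k)$ of the pencil $T(\lambda_k)-\mu T'(\lambda_k)$ and subtracts $\mu_k$ from $\lambda_k$. It is thus the case $u_k=v_k$ of

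$$T(\lambda_k)v_k=\mu_kT'(\lambda_k)u_k,\qquad \mu_k=\lambda_k-\lambda_{k+1}. \tag{5}$$

Augmented Newton will be the case $u_k=v_{k-1}$, so we keep $u_k$ general in the lemma.

**Lemma 1 (Scalar identity)** *Let (5) hold with $0\ne\lambda_k\to0$, $v_k\to v$ and $u_k\to v$, where $v$ and $w$ satisfy (1).*

*(i) With $c_k=\lambda_{k+1}/\lambda_k^2$,*

$$c_k\,w^HT'(\lambda_k)u_k+w^HT'(0)\frac{v_k-u_k}{\lambda_k}\to\frac b2. \tag{6}$$

*(ii) If $\dot w$ satisfies (3), then with $c_k=\lambda_{k+1}/\lambda_k$ and $\gamma:=b/2-a$,*

$$(1-c_k)\bigl(2\gamma+\rho_k+o(1)\bigr)\to\gamma,\qquad\text{where }\ \rho_k:=\frac{\dot w^HT(\lambda_k)u_k}{\lambda_k}. \tag{7}$$

**Proof.** Put $y(\lambda)=w^H$ and $m=1$ in case (i). Put $y(\lambda)=w^H-\lambda\dot w^H$ and $m=2$ in case (ii). By (1) and (3), $yT=\lambda^mg$ for an analytic row vector $g$. The product rule gives

$$yT'=m\lambda^{m-1}g+\lambda^mg'-y'T.$$

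Multiplying (5) by $y(\lambda_k)/\lambda_k^m$ therefore yields, with all functions evaluated at $\lambda_k$,

$$gv_k=\frac{\mu_k}{\lambda_k}\bigl(mg+\lambda_kg'-\lambda_k^{1-m}y'T\bigr)u_k. \tag{8}$$

(i) Here $y'=0$, $g+\lambda g'=w^HT'$ and $\mu_k/\lambda_k=1-\lambda_kc_k$. So (8) reads

$$c_k\,w^HT'(\lambda_k)u_k+g(\lambda_k)\frac{v_k-u_k}{\lambda_k}=g'(\lambda_k)u_k.$$

The right side tends to $g'(0)v=b/2$. Replacing $g(\lambda_k)$ by $g(0)=w^HT'(0)$ changes the left side by $O(\|v_k-u_k\|)=o(1)$.

(ii) Here $y'=-\dot w^H$ and $\mu_k/\lambda_k=1-c_k$. Moreover $g(0)v$, the coefficient of $\lambda^2$ in $yTv$, equals $\gamma$. So (8) is (7). □

**Theorem 2 (MSLP, simple eigenvalue)** *Let MSLP generate $(\lambda_k,v_k)\to(0,v)$ with $\lambda_k\ne0$, where $0$ is a semisimple eigenvalue. Let $w$ be a left eigenvector with $s\neq0$. Then*

$$\lim_{k\to\infty}\frac{\lambda_{k+1}}{\lambda_k^2}=\frac12\,\frac{w^HT''(0)v}{w^HT'(0)v}.$$

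**Proof.** Since $u_k=v_k$, (6) says that $c_k(s+o(1))\to b/2$. □

**Theorem 3 (MSLP, double eigenvalue)** *Let MSLP generate $(\lambda_k,v_k)\to(0,v)$ with $\lambda_k\neq0$, where $0$ is a double non-semisimple eigenvalue. Suppose that $a\ne0$ or that $c_k=\lambda_{k+1}/\lambda_k$ is bounded. Then $ac_k^2-bc_k+b/2\to0$. In particular, if $b\ne0$,*

$$\lim_{k\to\infty}\left(\frac{\dot w^HT(0)\dot v}{w^HT''(0)v}\,c_k^2-c_k+\frac12\right)=0. \tag{9}$$

**Proof.** Let $t_k=1-c_k$. By (5), $\rho_k=t_k\,\dot w^HT'(\lambda_k)v_k=t_k(a+o(1))$, and (7) becomes

$$(a+o(1))\,t_k^2+(2\gamma+o(1))\,t_k\to\gamma.$$

If $a\ne0$, this forces $t_k$ to be bounded. Under either hypothesis we may therefore drop the $o(1)$ terms. Finally, $at_k^2+2\gamma t_k-\gamma=ac_k^2-bc_k+b/2$. □

**Remark 4 (The usual choice of $\mu_k$)** If $\mu_k$ is an eigenvalue of the pencil of smallest modulus, then $c_k$ is bounded in Theorem 3, also when $a=0$. Indeed, for large $k$ the number $1/|\mu_k|$ is the spectral radius of $T(\lambda_k)^{-1}T'(\lambda_k)$. The trace of this matrix is $(\det T)'(\lambda_k)/\det T(\lambda_k)=2/\lambda_k+O(1)$. Hence $|1-c_k|=|\mu_k/\lambda_k|\le n/2+o(1)$.

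## 3 Convergence factors for augmented Newton

Fix a vector $d$ with $d^Hv\ne0$. Augmented Newton [9, 12] is Newton's method for the system $T(\lambda)v=0$, $d^Hv=1$. Its step from $(\lambda_k,v_{k-1})$ to $(\lambda_{k+1},v_k)$ is given by

$$T(\lambda_k)v_k=\mu_kT'(\lambda_k)v_{k-1},\qquad d^Hv_k=1,\qquad \lambda_{k+1}=\lambda_k-\mu_k. \tag{10}$$

Thus Lemma 1 applies with $u_k=v_{k-1}$.

**Theorem 5 (Augmented Newton, simple eigenvalue)** *Let (10) generate $(\lambda_k,v_k)\to(0,v)$ with $\lambda_k\ne0$, where $0$ is a semisimple eigenvalue. Let $w$ be a left eigenvector with $s\ne0$. Put $c_k=\lambda_{k+1}/\lambda_k^2$ and $\Delta v_k=(v_k-v_{k-1})/\lambda_k$. Then*

$$c_k\,w^HT'(\lambda_k)v_{k-1}+w^HT'(0)\Delta v_k\to\frac b2. \tag{11}$$

*The sequence $c_k$ is bounded if and only if $w^HT'(0)\Delta v_k$ is bounded, and in that case*

$$\lim_{k\to\infty}\left(c_k+\frac{w^HT'(0)\Delta v_k}{w^HT'(0)v}\right)=\frac12\,\frac{w^HT''(0)v}{w^HT'(0)v}. \tag{12}$$

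*If $d^H=w^HT'(0)$, then $c_k\to b/(2s)$, with no boundedness assumption.*

**Proof.** Formula (11) is (6). The coefficient of $c_k$ in it tends to $s\neq0$. This gives the equivalence, and it allows us to replace the coefficient by $s$ when $c_k$ is bounded, which gives (12). If $d^H=w^HT'(0)$, the second term of (11) is $d^H\Delta v_k=0$ for $k\ge1$. □

**Theorem 6 (Augmented Newton, double eigenvalue)** *Let (10) generate $(\lambda_k,v_k)\to(0,v)$ with $\lambda_k\ne0$, where $0$ is a double non-semisimple eigenvalue and $b\ne2a$. Then $c_k=\lambda_{k+1}/\lambda_k$ tends either to $0$ or to $1/2$. In particular, $c_k\to1/2$ unless the convergence is superlinear.*

**Proof.** As is usual for Newton's method, the residual is small compared with the preceding step. Indeed, $T(\lambda_k)=T(\lambda_{k-1})-\mu_{k-1}T'(\lambda_{k-1})+O(\mu_{k-1}^2)$, so (10) at step $k-1$ gives

$$T(\lambda_k)v_{k-1}=\mu_{k-1}T'(\lambda_{k-1})(v_{k-2}-v_{k-1})+O(\mu_{k-1}^2)=o(\mu_{k-1}).$$

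Since $\mu_{k-1}/\lambda_k=1/c_{k-1}-1$, we get $\rho_k=o(1+1/|c_{k-1}|)$. As $\gamma\ne0$, (7) now gives

$$\frac1{1-c_k}=2+o\Bigl(1+\frac1{|c_{k-1}|}\Bigr). \tag{13}$$

Suppose $c_k\not\to0$, and choose $\delta\in(0,1/4)$ such that $|c_k|\ge\delta$ infinitely often. By (13), for large $k$ the inequality $|c_{k-1}|\ge\delta$ implies $|c_k-1/2|<1/4$, and hence $|c_k|\ge\delta$. So $|c_k|\ge\delta$ for all large $k$, and (13) gives $c_k\to1/2$. □

**Remark 7 (Convergence of the vectors)** Theorem 9 of [6] uses $v_k\to v$ without listing it as a hypothesis. In Theorem 6 it follows from $\lambda_k\to0$. Scale $v$ so that $d^Hv=1$, and let $x_k=v_k-v$. Then $x_k\in d^\perp$, and $T(0)$ is injective on $d^\perp$. Hence, for some constant $C$ and all large $k$,

$$\|x_k\|\le C\|T(\lambda_k)x_k\|=C\|\mu_kT'(\lambda_k)(v+x_{k-1})-T(\lambda_k)v\|=o(1+\|x_{k-1}\|).$$

It follows that $x_k$ is bounded, and then that $x_k\to0$.

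## 4 Examples

The examples are not needed for the proofs. They show that the provisos in Theorems 3, 5 and 6 cannot simply be omitted. We write $e_j$ for the unit vectors.

**Example 1 (MSLP, double eigenvalue)** Let

$$T(\lambda)=\begin{pmatrix}-\lambda&1&0\\0&-\lambda&1\\ \lambda^2&0&-\lambda\end{pmatrix},\qquad\det T=\lambda^2-\lambda^3.$$

Here $v=e_1$, $w=e_3$ and $\dot w=-e_2$, so $a=0$ and $b=2$. An MSLP step from $\lambda$ may go to any root $z$ of $z^3-2\lambda z+\lambda^2$, with vector $(1,z,z^2)^T$. For $0<\lambda<1$, sign changes give one root in $(\lambda/2,3\lambda/4)$ and another in $(\sqrt\lambda,\sqrt{2\lambda})$.

Start from $\lambda_0=1/2$. For $j=1,2,\dots$, take the first root until $\lambda_k<4^{-j}$, and then take the second root once. The iterates converge to $(0,v)$, but $c_k>2^j$ at the $j$th exceptional step. Hence (9) fails.

**Example 2 (Augmented Newton, simple eigenvalue)** Let

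$$T(\lambda)=\begin{pmatrix}\lambda+\lambda^4&0&-1\\0&\cosh\lambda&\sinh\lambda\\0&\sinh\lambda&\cosh\lambda\end{pmatrix},\qquad d=e_1.$$

The eigenvalue $0$ is simple, with $v=e_1$, $w=e_1+e_3$, $w^HT'(0)=(1,1,0)$, $s=1$ and $b=0$. Write $v_{k-1}=(1,\xi_k,\eta_k)^T$ and $D_k=1+4\lambda_k^3+\xi_k$. Then (10) becomes

$$\mu_k=\frac{\lambda_k+\lambda_k^4}{D_k},\qquad\lambda_{k+1}=\frac{\lambda_k(\xi_k+3\lambda_k^3)}{D_k},\qquad\xi_{k+1}=\mu_k\eta_k,\qquad\eta_{k+1}=\mu_k\xi_k.$$

Start from $\lambda_0=\eta_0=1/3$ and $\xi_0=0$. Then $\xi_k,\eta_k\ge0$ and $0<\mu_k<\lambda_k\le1/3$. So $\xi_k,\eta_k\to0$, and then $\lambda_k\to0$. Also $\xi_k=0$ for even $k$.

We claim that $\eta_k\ge\lambda_k/2$ for even $k$. If this holds for one even $k$, then

$$\xi_{k+1}\ge\frac{\lambda_k^2}{2D_k},\qquad\lambda_{k+1}=\frac{3\lambda_k^4}{D_k}. \tag{14}$$

Hence $\xi_{k+1}\ge\lambda_{k+1}\ge3\lambda_{k+1}^3$, and $\eta_{k+2}/\lambda_{k+2}\ge\xi_{k+1}/(\xi_{k+1}+3\lambda_{k+1}^3)\ge1/2$. This proves the claim by induction.

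For odd $k$, (14) gives $\xi_k^2/\lambda_k\ge1/(12D_{k-1})$. The sequence on the left of (12) is then

$$c_k-\frac{\xi_k}{\lambda_k}=\frac{3\lambda_k^2-4\lambda_k^2\xi_k-\xi_k^2/\lambda_k}{D_k}\le-\frac1{12}+o(1),$$

whereas the right side of (12) is $0$. Thus (12) fails, and $c_k$ must be unbounded. Quadratic convergence of Newton's method, invoked in [6, Remark 7], concerns the pair $(\lambda_k,v_{k-1})$ and does not bound $c_k$.

**Example 3 (Augmented Newton, double eigenvalue)** Let

$$T(\lambda)=\begin{pmatrix}\lambda+\lambda^2&1\\0&\lambda\end{pmatrix},\qquad d=v_{-1}=e_1,\qquad\lambda_0>0.$$

The eigenvalue $0$ is double non-semisimple, with $v=\dot w=e_1$ and $w=e_2$, so $b-2a=-2\neq0$. The iterates are $v_k=e_1$ and $\lambda_{k+1}=\lambda_k^2/(1+2\lambda_k)$. Hence $0<\lambda_k\to0$ and $c_k\to0$, so the superlinear alternative in Theorem 6 does occur.

## 5 Conclusions

Under the convention (4) on the order of convergence, all four theorems of [6] follow from the single identity (8). The two methods enter only through the choice of $u_k$, and the two kinds of eigenvalue only through the choice of $y$. The one further estimate needed is the Newton residual bound in Theorem 6. The argument also shows which part of (4) each formula uses, and the examples show that these parts cannot be dropped.
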